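\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\newcommand{\Q}{\bm Q}
\newcommand{\w}{\bm\omega}
\newcommand{\wt}{\bm\omega^{\intercal}}
\newcommand{\T}{\mathcal T}
\newcommand{\Hf}{\mathcal H}
\newcommand{\Es}{\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}}

\title{A Short Convergence Proof for Envelope Updates\\
in Multi-Objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Yang, Sun and Narasimhan (2019) on
multi-objective reinforcement learning (MORL) with linear preferences: from any
bounded initial value function, the iterates of their envelope optimality operator
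converge to the optimal utilities, uniformly over preferences. The proof rests on one
observation. After a single update, the vector stored for each preference is already
the best stored vector for that preference, so the maximization that couples the
preferences drops out. Subtracting the scalar Bellman equation then gives convergence
at the sharp rate $\gamma^n$. The original argument passes through a contraction
inequality that is false as stated. Our proof does not use it. We give a one-state
counterexample and show that the inequality does hold after the first update.
\end{abstract}

\section{Introduction}

In multi-objective reinforcement learning (MORL), an agent receives a vector of
rewards and learns only later how its user weighs the components. A delivery robot,
for instance, may be asked to save time on one day and energy on the next. One would
like a single value function that serves every such \emph{preference}.

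Yang, Sun and Narasimhan~\cite{yang} proposed \emph{envelope Q-learning} for this
purpose. To update the value vector of one preference, their operator searches among
the vectors stored for all preferences. Their main theoretical result is that
iterating this operator yields the optimal utility for every preference. Because the
search couples the preferences, single-objective theory does not apply directly, and
they argue in three stages: a fixed-point identity, a contraction inequality in a
pseudo-metric, and a Banach theorem for complete pseudo-metric spaces.

In this paper, we replace the three stages by two observations: (1) every output of
the operator is \emph{aligned}, meaning that no preference gains by using the vector
of another, and (2) on aligned functions the envelope is an ordinary supremum over
actions. The convergence proof is then one subtraction and one line of inequalities.
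It needs no completeness, Cauchy sequences, fixed-point theorem or convex hulls. It
covers every bounded initial function and every way of breaking ties.

We also settle the two intermediate statements of~\cite{yang}. The fixed-point
identity always holds in the pseudo-metric, and it holds between vectors when ties are
broken suitably. The contraction inequality holds for aligned functions. Two one-state
examples show that neither qualification can be dropped. The convergence theorem needs
no such qualification.

\section{Background}

We use the setting of~\cite{yang}. A multi-objective Markov decision process (MOMDP)
has states $\mathcal S$, actions $\mathcal A$, transitions $\mathcal P(\cdot|s,a)$, a
bounded reward $\bm r(s,a)\in\mathbb R^m$, a discount $\gamma\in[0,1)$, and a nonempty
bounded set $\Omega\subseteq\mathbb R^m$ of preferences, usually the simplex. The
utility of a vector $\bm x$ under $\w\in\Omega$ is $\wt\bm x$. Let $\Pi$ be the set of
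all policies, possibly history-dependent, and put
\[
 \Q^\pi(s,a):=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\bm r(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big],
 \qquad
 \Q^*(s,a,\w):=\arg_Q\sup_{\pi\in\Pi}\wt\Q^\pi(s,a).
\]

\paragraph{Conventions.}
The symbol $\arg_Q$ returns a candidate vector of largest utility, with ties broken
arbitrarily. We allow it to come from the closure of the bounded set of candidates, so
it exists even when the supremum is not attained. The state space may be countable, or
the model may be Borel in the sense of Section~\ref{app:scalar}. In the latter case
selections are understood to be measurable in the state, as is implicit in~\cite{yang},
so that the expectation defining the operator exists. We write $\|\cdot\|$ for the
supremum norm over all arguments of a real function.

\subsection{Related Work}

\paragraph{Envelope Q-Learning.}
The operator, the pseudo-metric and the convergence statement are due to Yang et
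al.~\cite[Theorems 1--3]{yang}. Zhou, Chen and Gu~\cite{zhou} obtain a geometric rate
from a constant initial function by quoting the fixed-point and contraction statements
of~\cite{yang}. Basaklar et al.~\cite{basaklar} follow the same framework for a
different operator.

\paragraph{Dynamic Programming with Sets of Vectors.}
The closest earlier argument is that of Barrett and Narayanan~\cite{barrett}. They back
up entire convex hulls, and prove correctness by showing that their recursion reduces
to standard value iteration for each fixed weight. The idea of such a reduction is
theirs. The envelope operator keeps only one selected vector per preference, and
Lemma~\ref{lem:align} gives the reduction for it without any operations on sets. The
principle behind that lemma is also familiar from partially observable MDPs, where the
vector backed up at a belief is the best backed-up vector at that
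belief~\cite{smallwood,pineau}. Maximizing over vectors learned for other tasks appears
in generalized policy improvement~\cite{barreto,borsa}. Feinstein et
al.~\cite{feinstein} give a recent treatment of set-valued Bellman equations for finite
MOMDPs.

Our argument differs from that of~\cite{yang} in three ways. (1) Their ``sandwich
inequality'' amounts to the alignment of $\Q^*$, whereas we use the alignment of
\emph{every iterate after the initial one}. (2) We compare the iterates with $\Q^*$
directly, so no limit has to be constructed and then identified. (3) We do not assume
contraction on the whole value space, which fails.

\section{Multi-objective RL with Aligned Value Functions}

In this section we recall the envelope operator, introduce alignment, and state the
results. The supplementary material contains the full proofs.

\paragraph{Bellman operators.}
Let $\mathcal Q$ be the space of bounded functions
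$\Q:\mathcal S\times\mathcal A\times\Omega\to\mathbb R^m$. The optimality filter and
optimality operator of~\cite{yang} are
\begin{align*}
 (\Hf\Q)(s,\w)&:=\arg_Q\sup_{a\in\mathcal A,\,\w'\in\Omega}\wt\Q(s,a,\w'),\\
 (\T\Q)(s,a,\w)&:=\bm r(s,a)+\gamma\,\Es(\Hf\Q)(s',\w).
\end{align*}
To each $\Q\in\mathcal Q$ we attach two bounded real functions, its \emph{utility} and
its \emph{envelope}:
\[
 u_{\Q}(s,a,\w):=\wt\Q(s,a,\w),
 \qquad
 V_{\Q}(s,\w):=\sup_{a,\w'}\wt\Q(s,a,\w').
\]
The pseudo-metric of~\cite{yang} is $d(\Q,\Q'):=\|u_{\Q}-u_{\Q'}\|$. Multiplying the
definition of $\T$ by $\wt$ gives, for every $\Q\in\mathcal Q$,
\begin{equation}\label{eq:update}
 u_{\T\Q}(s,a,\w)=\wt\bm r(s,a)+\gamma\,\Es V_{\Q}(s',\w).
\end{equation}
Write $u^*:=u_{\Q^*}$ and $V^*:=V_{\Q^*}$. By definition, $u^*(\cdot,\cdot,\w)$ is the
optimal action-value function for the scalar reward $\wt\bm r$. It therefore satisfies
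the ordinary Bellman equation, recalled in Section~\ref{app:scalar}:
\begin{equation}\label{eq:bellman}
 u^*(s,a,\w)=\wt\bm r(s,a)+\gamma\,\Es\sup_{a'}u^*(s',a',\w).
\end{equation}

\paragraph{Alignment.}
Equations \eqref{eq:update} and \eqref{eq:bellman} have the same form, except that
$V_{\Q}$ also takes a supremum over $\w'$. The following property removes it.

\begin{defn}[Alignment]
A function $\Q\in\mathcal Q$ is \emph{aligned} if $\wt\Q(s,a,\w')\le\wt\Q(s,a,\w)$ for
all $s$, $a$ and all $\w,\w'\in\Omega$.
\end{defn}

For such a function the supremum over $\w'$ is attained at $\w'=\w$, so
\begin{equation}\label{eq:collapse}
 V_{\Q}(s,\w)=\sup_a u_{\Q}(s,a,\w)\qquad\text{whenever $\Q$ is aligned.}
\end{equation}

\begin{lem}[One Update Aligns]\label{lem:align}
$\Q^*$ is aligned, and $\T\Q$ is aligned for every $\Q\in\mathcal Q$.
\end{lem}

The reason is that all preferences choose from the same set of vectors, and each one
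takes its favorite. The next three theorems are numbered to match those
of~\cite{yang}. Each follows from the lemma without the other two.

\begin{thm}[Fixed Point]\label{thm:fix}
$d(\T\Q^*,\Q^*)=0$. If the suprema in $\Hf\Q^*$ are attained, then the ties in $\Q^*$
and $\Hf\Q^*$ can be broken so that $\T\Q^*=\Q^*$.
\end{thm}

The first assertion is what the proof in~\cite{yang} establishes. The second is the
vector identity stated there, where attainment is taken for granted.

\begin{thm}[Contraction on Aligned Functions]\label{thm:contr}
If $\Q,\Q'\in\mathcal Q$ are aligned, then $d(\T\Q,\T\Q')\le\gamma\,d(\Q,\Q')$.
\end{thm}

Thus $\T$ is a contraction on its own range. Constant functions are aligned too, so
Theorem~\ref{thm:contr} justifies the use of contraction in~\cite{zhou}. We now state
the main theorem.

\begin{thm}[Convergence of Envelope Updates]\label{thm:main}
For every $\Q\in\mathcal Q$ and every $n\ge1$,
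\[
 d(\T^n\Q,\Q^*)\le\gamma^n\,\|V_{\Q}-V^*\|.
\]
In particular, $\lim_{n\to\infty}d(\T^n\Q,\Q^*)=0$.
\end{thm}

This is the conclusion of~\cite[Theorem 3]{yang}, with its contraction hypothesis
removed and a rate added. The initial function need not be aligned, and ties may be
broken differently at each iteration.

\section{Examples}

Both examples have a single state, which we omit from the notation. We take $m=2$,
$0<\gamma<1$ and $\Omega=\{\w\ge0:\omega_1+\omega_2=1\}$.

\paragraph{Contraction fails without alignment.}
Take one action and $\bm r=\bm0$, so that $\Q^*=\T\Q^*=\bm0$. Let
$\Q(\w)=(\omega_2,-\omega_1)$. Then
\[
 \wt\Q(\w')=\omega_1\omega_2'-\omega_2\omega_1'=\omega_1-\omega_1'.
\]
This vanishes at $\w'=\w$, and its unique maximizer is $\w'=(0,1)$. Hence
$\Hf\Q\equiv(1,0)$ and $\T\Q\equiv(\gamma,0)$, which gives
\[
 d(\Q,\Q^*)=0,\qquad d(\T\Q,\T\Q^*)=\gamma>0.
\]
So~\cite[Theorem 2]{yang} fails on $\mathcal Q$, with any Lipschitz constant. The last
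step of its proof bounds $|\wt(\Q-\Q')(s',a',\w')|$ by $d(\Q,\Q')$, but $d$ controls
this quantity only when $\w'=\w$.

In the same example $\T^n\Q\equiv(\gamma^n,0)$ for $n\ge1$, and $V_{\Q}(\w)=\omega_1$.
The bound in Theorem~\ref{thm:main} is therefore an equality for every $n\ge1$.

\paragraph{The vector identity depends on ties.}
Take two actions with rewards $\bm r(a_1)=(1,0)$ and $\bm r(a_2)=(0,1)$. At
$\w=(\frac12,\frac12)$ every policy is optimal, so we may choose
$\Q^*(a_i,\w)=\bm r(a_i)/(1-\gamma)$, the return of repeating $a_i$. These two vectors
differ by $(1,-1)/(1-\gamma)$. The vectors $(\T\Q^*)(a_1,\w)$ and $(\T\Q^*)(a_2,\w)$
differ by $(1,-1)$, whatever the filter selects. So $\T\Q^*\ne\Q^*$ for this choice.

\section{Conclusion}

One envelope update aligns any value function. From then on the utilities follow scalar
value iteration, separately for each preference, and this proves the convergence
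theorem of~\cite{yang} with a sharp rate. Like that theorem, our result concerns exact
updates. Sampled updates and function approximation need not preserve alignment, and
there the search over preferences can continue to matter.

\newpage
\appendix
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proofs for Envelope Value Updates}

\subsection{Single-Objective Reinforcement Learning}\label{app:scalar}

The only background fact we use is the scalar Bellman equation~\cite{bellman}, which
\cite{yang} also takes as its starting point. For a bounded scalar reward $r$ and
$\gamma\in[0,1)$, the function $q(s,a):=\sup_\pi Q^\pi(s,a)$ satisfies
\[
 q(s,a)=r(s,a)+\gamma\,\Es\sup_{a'}q(s',a').
\]
Equation~\eqref{eq:bellman} is the case $r=\wt\bm r$.

Here is the standard proof for countable $\mathcal S$. Once the first transition has
led to $s'$, the remainder of any policy is a policy started at $s'$, and so earns at
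most $\sup_{a'}q(s',a')$. This gives ``$\le$''. Conversely, choose for each $s'$ a
policy that earns within $\varepsilon$ of that supremum, and follow it on arriving at
$s'$. This gives ``$\ge$'' up to $\gamma\varepsilon$, for every $\varepsilon>0$.

The same equation holds for Borel models, that is, with Borel state and action spaces,
a Borel transition kernel, a bounded Borel reward and universally measurable
policies~\cite[Chapter 9]{bs}.

\subsection{Alignment and Its Consequences}

We use the elementary inequality
\begin{equation}\label{eq:sup}
 \big|\sup_a f(a)-\sup_a g(a)\big|\le\|f-g\|
\end{equation}
for bounded $f$ and $g$. It follows by taking suprema in $f\le g+\|f-g\|$ and then
exchanging $f$ and $g$.

\subsubsection{The Optimality Operator}

\begin{restated}{Lemma~\ref{lem:align} (One Update Aligns)}
$\Q^*$ is aligned, and $\T\Q$ is aligned for every $\Q\in\mathcal Q$.
\end{restated}

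\begin{proof}
The vectors $(\Hf\Q)(s',\w')$ and $(\Hf\Q)(s',\w)$ both lie in the closure of
$\Q(s',\mathcal A,\Omega)$, and the second maximizes $\bm x\mapsto\wt\bm x$ on that
set. Therefore
\[
 \wt\big[(\T\Q)(s,a,\w)-(\T\Q)(s,a,\w')\big]
 =\gamma\,\Es\,\wt\big[(\Hf\Q)(s',\w)-(\Hf\Q)(s',\w')\big]\ge0.
\]
Likewise, $\Q^*(s,a,\w')$ and $\Q^*(s,a,\w)$ both lie in the closure of
$\{\Q^\pi(s,a):\pi\in\Pi\}$, and the second maximizes $\bm x\mapsto\wt\bm x$ on that set.
\end{proof}

The main theorem needs nothing further, and the reader may go directly to
Section~\ref{app:main}.

\begin{restated}{Theorem~\ref{thm:fix} (Fixed Point)}
$d(\T\Q^*,\Q^*)=0$. If the suprema in $\Hf\Q^*$ are attained, then the ties in $\Q^*$
and $\Hf\Q^*$ can be broken so that $\T\Q^*=\Q^*$.
\end{restated}

\begin{proof}
By Lemma~\ref{lem:align} and \eqref{eq:collapse}, $V^*=\sup_a u^*$. So
\eqref{eq:update} and \eqref{eq:bellman} give $u_{\T\Q^*}=u^*$, which is the first
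assertion.

For the second, note that $u^*$ and $V^*$ do not depend on how ties are broken. Let
$\pi_{\w}(s)$ be the action in a pair attaining the supremum in $(\Hf\Q^*)(s,\w)$. By
alignment, $u^*(s,\pi_{\w}(s),\w)=V^*(s,\w)$. Unrolling \eqref{eq:bellman} for $n$
steps along the stationary policy $\pi_{\w}$ leaves a remainder of size at most
$\gamma^n\|u^*\|$, so $u^*(s,a,\w)=\wt\Q^{\pi_{\w}}(s,a)$. We may therefore choose
$\Q^*(s,a,\w)=\Q^{\pi_{\w}}(s,a)$, and then
$(\Hf\Q^*)(s,\w)=\Q^{\pi_{\w}}(s,\pi_{\w}(s))$. With these choices,
\[
 (\T\Q^*)(s,a,\w)=\bm r(s,a)+\gamma\,\Es\Q^{\pi_{\w}}(s',\pi_{\w}(s'))
 =\Q^{\pi_{\w}}(s,a)=\Q^*(s,a,\w).\qedhere
\]
\end{proof}

\begin{restated}{Theorem~\ref{thm:contr} (Contraction on Aligned Functions)}
If $\Q,\Q'\in\mathcal Q$ are aligned, then $d(\T\Q,\T\Q')\le\gamma\,d(\Q,\Q')$.
\end{restated}

\begin{proof}
By \eqref{eq:update}, $d(\T\Q,\T\Q')\le\gamma\|V_{\Q}-V_{\Q'}\|$. By
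\eqref{eq:collapse} and \eqref{eq:sup}, $\|V_{\Q}-V_{\Q'}\|\le d(\Q,\Q')$.
\end{proof}

\subsubsection{The Convergence Theorem}\label{app:main}

\begin{restated}{Theorem~\ref{thm:main} (Convergence of Envelope Updates)}
For every $\Q\in\mathcal Q$ and every $n\ge1$,
$d(\T^n\Q,\Q^*)\le\gamma^n\|V_{\Q}-V^*\|$. In particular, $d(\T^n\Q,\Q^*)\to0$.
\end{restated}

\begin{proof}
Let $u_n$ and $V_n$ be the utility and the envelope of $\T^n\Q$. By
Lemma~\ref{lem:align} and \eqref{eq:collapse}, we have $V^*=\sup_a u^*$, and
$V_n=\sup_a u_n$ for $n\ge1$. Subtracting \eqref{eq:bellman} from \eqref{eq:update}
gives $u_n-u^*=\gamma\,\mathbb E_{s'}[V_{n-1}-V^*]$. Together with \eqref{eq:sup},
this yields
\[
 \|V_n-V^*\|\;\le\;\|u_n-u^*\|\;\le\;\gamma\,\|V_{n-1}-V^*\|\qquad(n\ge1).
\]
By induction the middle term, which is $d(\T^n\Q,\Q^*)$, is at most
$\gamma^n\|V_0-V^*\|$. This tends to $0$ because $V_0$ and $V^*$ are bounded.
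\end{proof}

\end{document}
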